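\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite,amsmath,mathtools,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand\norm[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}

\title{\LARGE\bf Complexity of global optimisation in decentralised model predictive control of recurrent neural network models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work studies how hard it is to solve, globally, the local problems of tube-based decentralised predictive control of recurrent neural networks. For activations with Lipschitz derivative, and under the contraction property supplied by the tube design, a deterministic algorithm approximates every minimiser of the soft-constrained problem by solving convex programs. For fixed conditioning and penalty weight, their number is polynomial in the inverse accuracy, exponential in a bound on the optimal cost, and independent of the number of neurons, the number of inputs and the horizon. Hard constraints are handled with a margin. Under the gap exponential time hypothesis, exponential dependence on the cost is unavoidable, even for a single-input subsystem. With ReLU activations, or without the margin, the problem is NP-hard already at unit cost. Finally, for open-loop contractive models with a fixed number of inputs and only input constraints, confining the nominal initial state to a segment makes the effort quasi-polynomial in the cost.
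\end{abstract}

\section{INTRODUCTION}
One reason for decentralising the control of a large plant is to replace a large optimisation problem by several easier ones. When the model is nonlinear these problems are nonconvex, and it is not evident what makes one easier than another.

Ravasio, Farina and Ballarino \cite{source} have proposed a decentralised nonlinear model predictive control (NMPC) scheme for input-coupled recurrent neural network (RNN) models. Their stability analysis takes each local problem to be solved to global optimality. A general RNN is brought to input-coupled form by a fully overlapping decomposition, in which every subsystem keeps the whole state. Moreover, as in \cite{mayne}, the nominal initial state is a decision variable. A local problem therefore has at least as many free variables as the plant has neurons, even if the subsystem has one input. This raises the question addressed here: \emph{what determines the difficulty of the local problems, and does the decomposition reduce it?}

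General results point to the dimension. Minimising a smooth function of $d$ variables to accuracy $\varepsilon$ can require of the order of $\varepsilon^{-d/2}$ evaluations, even if it is strongly convex outside a ball \cite{ma}. Global NMPC with neural models has been approached by spatial branch and bound \cite{doncevic} and mixed-integer programming \cite{lan}, whose worst-case bounds are exponential in the problem size. Optimistic planning \cite{busoniu} avoids the state dimension, but it assumes a fixed initial state and a discounted cost, and it searches the input space. Nonconvex problems are known to be tractable when they are quadratic with few negative eigenvalues \cite{vavasis}, or regular and confined to a small ball \cite{polyak}. The local NMPC problem has neither form.

This work shows that, for smooth activations, the relevant quantity is the \emph{optimal cost} $V$. With soft constraints, and for fixed conditioning and penalty weight, $(2/\varepsilon)^{O(1+V)}$ convex programs suffice in every dimension. To our knowledge, no dimension-independent bound has been published for this problem. A conditional lower bound $2^{\Omega(V)}$ holds for a single-input subsystem, so the fully overlapping decomposition remains exponentially hard in the worst case. For open-loop contractive plants with input constraints, we trace this to the free initial state and give a modification that removes the exponential growth.

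Section~\ref{sec:problem} states the problem, and Section~\ref{sec:algorithm} gives the algorithm and the main result. Section~\ref{sec:limits} contains the lower bounds and the modified scheme. Section~\ref{sec:case} compares the architectures and Section~\ref{sec:conclusions} concludes. All proofs are in the Appendix.

\subsection*{Preliminaries}
The Euclidean norm is $|\cdot|$ and the induced matrix norm is $\norm{\cdot}_2$. The gap exponential time hypothesis (Gap-ETH) \cite{dinur,mr} states that, for some $\delta>0$, time $2^{\Omega(q)}$ is needed to distinguish satisfiable 3-CNF formulas with $q$ clauses from those in which at most $(1-\delta)q$ clauses can be satisfied.

\begin{fact}[\cite{py,almss}]\label{fact:cut}
There exist $\Delta$ and $\varepsilon_1>0$ such that it is NP-hard to estimate, within $\varepsilon_1q$, the maximum cut of a graph with $q$ vertices and degrees at most $\Delta$. The gap-preserving reductions from 3-SAT have linear size, so under Gap-ETH this task needs time $2^{\Omega(q)}$.
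\end{fact}

\section{PROBLEM STATEMENT}\label{sec:problem}
\subsection{The local problem}
In \cite{source}, subsystem $i$ predicts with the model
\[\hat x_i^+=f_i\Big(A_i\hat x_i+B_{ii}\hat u_i+\sum_{j\in\mathcal N_i}B_{ij}\bar u_j\Big),\]
which has an equilibrium $(\bar x_i,\bar u_i)$. The function $f_i$ acts element-wise, and the diagonal matrix $W_i$ collects its Lipschitz constants. The design in \cite[Proposition~2]{source}, based on \cite{damico}, provides $K_i$, $\rho<1$ and $P_i\succ0$ with
\[\norm{P_i^{1/2}W_i(A_i+B_{ii}K_i)P_i^{-1/2}}_2\le\rho,\]
where $P_i$ has no off-diagonal entries in the rows of the nonlinear neurons.

Take any $P_i$ with these properties, set $x=P_i^{1/2}(\hat x_i-\bar x_i)\in\R^n$ and $u=\hat u_i-\bar u_i\in\R^m$, and drop the index $i$. The structure of $P_i$ keeps the activation element-wise, and the model becomes
\begin{equation}\label{eq:model}
x^+=\varphi(Ax+Bu),\qquad \norm{A+BK}_2\le\rho<1.
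\end{equation}
Here $A=P_i^{1/2}W_iA_iP_i^{-1/2}$, $B=P_i^{1/2}W_iB_{ii}$ and $K=K_iP_i^{-1/2}$. Each component of $\varphi$ is $1$-Lipschitz and vanishes at zero.

\begin{ass}\label{ass:smooth}
Each component of $\varphi$ has an $H$-Lipschitz derivative.
\end{ass}

This covers the identity, $\tanh$, the logistic function and softplus, but not ReLU.

Collect the predicted variables in $v=(x(0{:}N),u(0{:}N{-}1))$. The NMPC cost defines an inner-product norm,
\[\norm v^2\coloneqq\sum_{\tau=0}^{N-1}\big(\norm{x(\tau)}_{\Lambda_x}^2+\norm{u(\tau)}_{\Lambda_u}^2\big)+\norm{x(N)}_S^2,\]
to which all distances, projections and adjoints refer. Let $Zv\in\R^{nN}$ stack the pre-activations $Ax(\tau)+Bu(\tau)$. Let $r(v)\in\R^{nN}$ stack the residuals $x(\tau{+}1)-\varphi(Ax(\tau)+Bu(\tau))$. The local problem of \cite{source} is
\begin{equation}\label{eq:hard}
V^\star\coloneqq\min\{\norm v^2: r(v)=0,\ v\in\mathcal V\cap\mathcal C\}.
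\end{equation}
The set $\mathcal V$ requires $x(0)$ to lie in the ellipsoidal tube around the measured state. The set $\mathcal C$ collects the input, output and terminal constraints. If $K=0$, the input constraints may be placed in $\mathcal V$ instead. For $\lambda\ge0$, the soft-constrained problem is
\begin{equation}\label{eq:soft}
F^\star\coloneqq\min\{F(v): r(v)=0,\ v\in\mathcal V\},
\end{equation}
where $F(v)\coloneqq\norm v^2+\lambda\dist(v,\mathcal C)$.

Choose $\underline\mu,\bar\mu>0$ such that $\Lambda_x,\Lambda_u,S\succeq\underline\mu I$ and $\Lambda_x+K^\top\Lambda_uK,\,S\preceq\bar\mu I$. Define
\[\zeta\coloneqq\frac{\max\{1,\norm{[A\ B]}_2\}}{\sqrt{\underline\mu}},\quad \chi\coloneqq\frac{\sqrt{\bar\mu}}{1-\rho},\quad c\coloneqq1+2\zeta\chi.\]
We call $(H,\zeta,\chi)$ the \emph{conditioning} of the problem. It contains no factor depending on $n$, $m$ or $N$.

\subsection{The proposed strategy}
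Any $v$ can be turned into a trajectory of \eqref{eq:model} by tracking it with the tube controller. Define $\pi(v)=(x',u')$ by $x'(0)=x(0)$ and
\begin{align*}
u'(\tau)&=u(\tau)+K(x'(\tau)-x(\tau)),\\
x'(\tau{+}1)&=\varphi(Ax'(\tau)+Bu'(\tau)).
\end{align*}
Of the constraint sets, we use only that they are nonempty, closed and convex, and that $\pi(\mathcal V)\subseteq\mathcal V$. Problems with a fixed initial state are therefore included.

The map $\pi$ allows the dynamics to be replaced by an exact penalty whose multiplier has Euclidean norm $O(\sqrt{F^\star}+\lambda)$. Since $\varphi$ acts element-wise, the nonconvexity caused by one neuron at one instant is proportional to one entry of this multiplier. The small entries are absorbed, all together, by the strong convexity of the cost. Only $O(F^\star+\lambda^2)$ entries can be large, and we branch on those. In contrast with \cite{vavasis}, there is no fixed subspace to search, because the large entries change from one point to the next.

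\section{The search algorithm}\label{sec:algorithm}
The algorithm receives an accuracy $\varepsilon\in(0,1]$ and a positive bound $\bar V\ge F^\star$, such as the cost of a feasible trajectory. Set
\begin{equation}\label{eq:beta}
\Gamma\coloneqq\chi\big(3\sqrt{\bar V}+\lambda\big),\qquad\beta\coloneqq H\zeta^2\Gamma.
\end{equation}

\subsection{The convex step}
At a point $v$, let $r_v(y)\coloneqq r(v)+r'(v)(y-v)$ and solve
\begin{equation}\label{eq:step}
\min_{y\in\mathcal V}\ F(y)+\Gamma|r_v(y)|+\tfrac\beta2\norm{y-v}^2.
\end{equation}
This is a standard prox-linear step \cite{dp}, akin to successive convexification \cite{scvx}. Denote its solution by $v^+$. The optimality conditions give a multiplier $p\in\R^{nN}$, with $|p|\le\Gamma$ and $p^\top r_v(v^+)=\Gamma|r_v(v^+)|$, such that $v^+$ minimises over $\mathcal V$ the function
\begin{equation}\label{eq:lagr}
L(y)\coloneqq F(y)+p^\top r_v(y)+\tfrac\beta2\norm{y-v}^2.
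\end{equation}
Let $a_j\coloneqq H\zeta^2|p_j|$ and, for $l=0,1,\dots$,
\[\mathcal I_l\coloneqq\{j:a_j>2^{l-1}\},\qquad\theta_l\coloneqq3^{-l}/12.\]
If $\mathcal I_l$ has $s\ge1$ elements, let $\mathcal D_l$ consist of the vectors $d/(2\sqrt s)$, where $d$ is an integer vector supported on $\mathcal I_l$ with $|d|^2\le4s$.

\subsection{The search tree}
A node is a ball, written $(v,R)$, and the root is $(0,\sqrt{\bar V})$. Each node is processed as follows.\smallskip\\
\emph{Step 1.} If $R\le\varepsilon\sqrt{\bar V}/c$, project $v$ onto $\mathcal V$, apply $\pi$, and add the result to the output list. The node is a leaf.\\
\emph{Step 2.} Otherwise, solve \eqref{eq:step} and create the child
\[\Big(v^+,\ R\sqrt{(1+\beta)/(2+\beta)}\Big).\]
\emph{Step 3.} If, in addition, $\beta>1$, then for every nonempty $\mathcal I_l$ and every $d\in\mathcal D_l$ create the child
\[\Big(v+\sqrt{\theta_l}\,R\,Z^*d/\zeta,\ R\sqrt{1-\theta_l}\Big),\]
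where $Z^*$ is the adjoint of $Z$.\smallskip

The children need not cover their parent, only the minimisers that it contains. As in core-set methods \cite{bc}, progress is measured by a radius and not by a volume.

\subsection{Main result}
\begin{theorem}\label{th:main}
Consider \eqref{eq:model} under Assumption~\ref{ass:smooth}, and let $\bar V\ge F^\star$. Then,
\begin{enumerate}
\item[\emph{(i)}] every output is a trajectory of \eqref{eq:model} in $\mathcal V$, and for every global minimiser $v^\star$ of \eqref{eq:soft} some output $\hat v$ satisfies
\begin{align*}
\norm{\hat v-v^\star}&\le\varepsilon\sqrt{\bar V},\\
F(\hat v)&\le F^\star+\varepsilon\big(3\bar V+\lambda\sqrt{\bar V}\big);
\end{align*}
\item[\emph{(ii)}] the number of nodes, and hence of convex programs, is at most
\[\begin{cases}2+5\ln(c/\varepsilon)&\text{if }\beta\le1,\\ 2\,(2c/\varepsilon)^{360\beta^2}&\text{if }\beta>1.\end{cases}\]
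\end{enumerate}
\end{theorem}

For fixed conditioning, $\beta^2=O(\bar V+\lambda^2)$. The dimensions $n$, $m$ and $N$ affect only the work done at each node. Since the algorithm is deterministic, its best output also yields a guaranteed lower bound on $F^\star$. The convex programs are taken to be solved exactly, and the constants have not been optimised.

Hard constraints can be enforced at the price of a margin $\eta>0$. Let $\mathcal C^\eta$ be the set of points whose closed $\eta$-ball lies in $\mathcal C$. Let $V^\eta$ be the value of \eqref{eq:hard} with $\mathcal C^\eta$ in place of $\mathcal C$.

\begin{corollary}\label{cor:hard}
Consider \eqref{eq:model} under Assumption~\ref{ass:smooth}, and let $\bar V\ge V^\eta$. Run the algorithm with the set $\mathcal C^\eta$, the weight $\lambda=2\bar V/\eta$ and $\varepsilon\le\min\{1,\eta/(2\sqrt{\bar V})\}$. Then some output satisfies all the constraints of \eqref{eq:hard} and has cost at most $V^\eta+3\varepsilon\bar V$.
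\end{corollary}

In closed loop, $\bar V$ can be the cost of the shifted previous solution. Following \cite{scokaert}, the controller selects the cheapest feasible point among the outputs, the shifted solution and $v=0$. The proof of \cite[Theorem~1]{source} uses optimality only through comparison with the last two, so it carries over. In particular, $\bar V$ does not increase as long as the neighbours respect their input constraints. For fixed $\eta$ and $\varepsilon$, the initial bound on the effort is then valid at all later instants.

\section{Lower bounds and the role of the initial state}\label{sec:limits}
\subsection{Lower bounds}
The next result shows that the dependence on the cost, the smoothness assumption and the margin are all needed.

\begin{theorem}\label{th:lower}
There is $\varepsilon_0>0$ for which the following statements hold on instances with $K=0$, $\rho\le3/4$, $\norm{[A\ B]}_2\le2$ and cost weights between $I/2$ and $400I$.
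\begin{enumerate}
\item[\emph{(i)}] Consider the local problem of a single-input subsystem in a fully overlapping decomposition, with $\tanh$ and identity neurons, $N=1$, and inactive output and terminal constraints. Given $\bar V\ge V^\star$, estimating $V^\star$ within $\varepsilon_0\bar V$ is NP-hard. Under Gap-ETH it needs time $2^{\Omega(\bar V)}$, on instances with $n=\Theta(\bar V)$.
\item[\emph{(ii)}] The same conclusions hold for centralised NMPC, with fixed initial state, of $M=\Theta(\bar V)$ input-coupled subsystems of bounded size with scalar inputs.
\item[\emph{(iii)}] With ReLU in place of $\tanh$, the task in \emph{(i)} is NP-hard even for $\bar V\le1$.
\item[\emph{(iv)}] With $\tanh$ and identity neurons, $N=2$ and hard polytopic output constraints, deciding whether $V^\star\le1$ is NP-hard.
\end{enumerate}
\end{theorem}

\subsection{Restricting the initial state}
The hardness in \emph{(i)} comes from the choice of $x(0)$. The closed-loop argument needs only two such choices: the nominal state predicted at the previous instant, and $0$ whenever it lies in the tube. We may therefore confine $x(0)$ to the segment joining the predicted state to the point of the tube nearest to $0$. This may increase the optimal cost, but it keeps both comparisons available.

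\begin{theorem}\label{th:segment}
Consider \eqref{eq:model} with $K=0$ under Assumption~\ref{ass:smooth}. Suppose that the only constraints are that $x(0)$ lies on a given segment and that each $u(\tau)$ lies in a closed convex set containing $0$. Let $V^\star\le\bar V$ be the optimal cost. Define $\beta$ by \eqref{eq:beta} with $\lambda=0$, and suppose that $\beta>1$. Then a feasible trajectory of cost at most $V^\star+6\varepsilon\bar V$ can be found deterministically with
\[(c\beta/\varepsilon)^{O(mc^2\ln(2\beta))}\]
convex programs, where the implied constant is absolute.
\end{theorem}

The case $\beta\le1$ is already covered by Theorem~\ref{th:main}.

\section{Case study}\label{sec:case}
We compare the architectures analytically. Consider open-loop contractive plants with $\tanh$ and identity neurons, $M$ scalar inputs, $O(M)$ states, bounded conditioning and only input constraints. Let each state start at a bounded distance from its setpoint, so that holding the inputs at equilibrium costs $O(M)$. For a fixed small accuracy, Theorems~\ref{th:main}, \ref{th:lower} and~\ref{th:segment} give the following worst-case effort per controller. Upper bounds count convex programs, and lower bounds refer to time under Gap-ETH.

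\begin{center}\small
\begin{tabular}{lcc}
\hline
Architecture&Upper&Lower\\\hline
Centralised&$2^{O(M)}$&$2^{\Omega(M)}$\\
Overlapping, $x(0)$ in the tube&$2^{O(M)}$&$2^{\Omega(M)}$\\
Overlapping, $x(0)$ on a segment&$M^{O(\log M)}$&--\\
Subsystems with bounded local cost&$O(1)$&--\\\hline
\end{tabular}
\end{center}

Thus a decomposition helps when it divides the cost among the controllers, however many neurons each local model has. The fully overlapping decomposition divides only the inputs, and its worst-case advantage appears once the initial state is restricted.

\section{Conclusions}\label{sec:conclusions}
For smooth RNN models with a contractive tube design, and with soft constraints or a margin, the number of convex programs needed for global NMPC has been bounded in terms of the cost, independently of the dimensions. Under Gap-ETH, the exponential dependence on the cost cannot be removed. These are worst-case results, and the algorithm has not been tested numerically. It remains open whether the bound in Theorem~\ref{th:segment} can be made polynomial in $\bar V$, and whether it extends to hard output constraints.

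\appendix
\subsection{Proof of the upper bounds}
\textit{Proof of Theorem~\ref{th:main}.}
We establish, in order, an exact penalty, an estimate for the convex step, the covering property of the children, the accuracy of the leaves and the size of the tree. Minimisers of \eqref{eq:soft} exist because $F$ is coercive and the feasible set is closed and nonempty. Fix one, $v^\star$, and note that $\norm{v^\star}^2\le\bar V$.\smallskip

\emph{1. Exact penalty.} Let $\xi=x'-x$ in the definition of $\pi$, and let $r_\tau$ be the block of $r(v)$ at time $\tau$. Then $\xi(0)=0$ and, by \eqref{eq:model},
\[|\xi(\tau{+}1)|\le\rho|\xi(\tau)|+|r_\tau|.\]
Young's convolution inequality gives $\sum_\tau|\xi(\tau)|^2\le|r(v)|^2/(1-\rho)^2$. Since $u'-u=K\xi$,
\begin{equation}\label{eq:repair}
\norm{\pi(v)-v}\le\chi|r(v)|.
\end{equation}
Moreover, $|Zv|\le\zeta\norm v$, the map $r$ is $2\zeta$-Lipschitz, and $r(v^\star)=0$. Hence
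\begin{equation}\label{eq:lip}
\norm{\pi(v)-v^\star}\le c\norm{v-v^\star}.
\end{equation}
We claim that
\begin{equation}\label{eq:exact}
F(y)+\Gamma|r(y)|\ge F^\star\quad\text{for all }y\in\mathcal V.
\end{equation}
This is clear if the left side exceeds $\bar V$. Otherwise $\norm y\le\sqrt{\bar V}$, and $b\coloneqq\norm{\pi(y)-y}\le\chi\bar V/\Gamma\le\sqrt{\bar V}$. As $\pi(y)$ is feasible for \eqref{eq:soft},
\[F^\star\le F(\pi(y))\le F(y)+(2\norm y+b+\lambda)b.\]
By \eqref{eq:beta} and \eqref{eq:repair}, the last term is at most $\Gamma|r(y)|$, which proves the claim.\smallskip

\emph{2. The convex step.} Let $v$ be arbitrary, not necessarily in $\mathcal V$. By Assumption~\ref{ass:smooth}, for every entry $j$,
\begin{equation}\label{eq:taylor}
|(r(y)-r_v(y))_j|\le\tfrac H2(Z(y-v))_j^2.
\end{equation}
Summing over $j$ gives $\Gamma|r(y)-r_v(y)|\le\frac\beta2\norm{y-v}^2$. In view of \eqref{eq:exact}, the optimal value of \eqref{eq:step}, which equals $L(v^+)$, is at least $F^\star$. The function $L-(1+\beta/2)\norm\cdot^2$ is convex and $v^+$ minimises $L$ over $\mathcal V$. Therefore
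\[L(v^\star)\ge F^\star+(1+\tfrac\beta2)\norm{v^\star-v^+}^2.\]
Set $e=v^\star-v$ and $z=Ze/\zeta$, so that $|z|\le\norm e$. From $r(v^\star)=0$, \eqref{eq:lagr} and \eqref{eq:taylor},
\[L(v^\star)\le F^\star+\tfrac12\textstyle\sum_ja_jz_j^2+\tfrac\beta2\norm e^2.\]
Together, these inequalities give
\begin{equation}\label{eq:key}
(2+\beta)\norm{v^\star-v^+}^2\le\beta\norm e^2+\textstyle\sum_ja_jz_j^2.
\end{equation}
Note also that $|a|\le H\zeta^2\Gamma=\beta$.\smallskip

\emph{3. Covering.} Suppose that $(v,R)$ is not a leaf and that $\norm e\le R$. We show that some child contains $v^\star$.

If $\sum_ja_jz_j^2\le R^2$, then by \eqref{eq:key} the child of Step~2 does. This is always the case when $\beta\le1$.

Suppose instead that $\sum_ja_jz_j^2>R^2$. The definition of $\mathcal I_l$ implies
\[a_j\le\tfrac12+\textstyle\sum_{l:\,j\in\mathcal I_l}2^{l-1}.\]
Since $|z|\le R$, it follows that $\sum_l2^l|z_{\mathcal I_l}|^2>R^2$. As $\sum_{l\ge0}2^l3^{-l-1}=1$, there is $l$ with
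\[|z_{\mathcal I_l}|^2>3^{-l-1}R^2=4\theta_lR^2.\]
Let $s$ be the cardinality of $\mathcal I_l$ and let $g=z_{\mathcal I_l}/|z_{\mathcal I_l}|$. Round each entry of $2\sqrt s\,g$ towards zero. The resulting integer vector has norm at most $2\sqrt s$, and its inner product with $g$ is at least $2\sqrt s-\sum_j|g_j|\ge\sqrt s$. Hence some $d\in\mathcal D_l$ satisfies $d^\top z\ge|z_{\mathcal I_l}|/2\ge\sqrt{\theta_l}R$. Since $\norm{Z^*d}\le\zeta$,
\begin{align*}
\norm{e-\sqrt{\theta_l}RZ^*d/\zeta}^2&\le R^2-2\sqrt{\theta_l}R\,d^\top z+\theta_lR^2\\
&\le(1-\theta_l)R^2.
\end{align*}
The corresponding child of Step~3 thus contains $v^\star$.\smallskip

\emph{4. Accuracy.} The root contains $v^\star$, and the tree is finite by item~5 below. By item~3, some leaf contains $v^\star$. Projection onto $\mathcal V$ does not increase the distance to $v^\star$, so by \eqref{eq:lip} the output of this leaf satisfies $\norm{\hat v-v^\star}\le\varepsilon\sqrt{\bar V}$. Consequently $\norm{\hat v}^2\le\norm{v^\star}^2+3\varepsilon\bar V$. Since $\dist(\cdot,\mathcal C)$ is $1$-Lipschitz, \emph{(i)} follows.\smallskip

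\emph{5. Size.} If $\beta\le1$, the tree is a path along which $R^2$ is multiplied by at most $2/3$ at each step. The first bound in \emph{(ii)} follows from $2/\ln(3/2)<5$.

Let $\beta>1$. If $\mathcal I_l$ has $s$ elements, then $s\le4^{1-l}\beta^2$ because $|a|\le\beta$. The cardinality of $\mathcal D_l$ is at most
\[\sum_{d\in\mathbb Z^s}\mathrm e^{(4s-|d|^2)/8}\le\big(\sqrt{\mathrm e}\,(1+\sqrt{8\pi})\big)^s\le10^s,\]
and hence at most $\exp(9.3\beta^23^{-l})$.

Assign to a node of radius $R$ the weight $(R^2/\bar V)^{180\beta^2}$. Relative to its parent, the child of Step~2 has weight at most $\exp(-180\beta^2/(2+\beta))\le\mathrm e^{-60}$. The children at level $l$ have total relative weight at most
\[\exp(9.3\beta^23^{-l}-180\beta^2\theta_l)=\exp(-5.7\beta^23^{-l}).\]
If $\bar l$ is the highest nonempty level, then $\beta>2^{\bar l-1}$, so $\beta^2>3^{\bar l}/4$. All the children together therefore have relative weight at most
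\[\mathrm e^{-60}+\sum_{l=0}^{\bar l}\exp(-1.4\cdot3^{\bar l-l})<\tfrac12.\]
The root has weight $1$, so the whole tree has weight at most $2$. A child has at least half the radius of its parent. Every node thus has $R\ge\varepsilon\sqrt{\bar V}/(2c)$, and weight at least $(\varepsilon/(2c))^{360\beta^2}$. This proves \emph{(ii)}.\hfill$\square$\smallskip

\textit{Proof of Corollary~\ref{cor:hard}.}
A minimiser $v^\star$ of the soft problem satisfies
\[\norm{v^\star}^2+\lambda\dist(v^\star,\mathcal C^\eta)\le V^\eta\le\bar V,\]
so $\dist(v^\star,\mathcal C^\eta)\le\eta/2$. The output $\hat v$ given by Theorem~\ref{th:main} is within $\eta/2$ of $v^\star$. It is therefore within $\eta$ of $\mathcal C^\eta$, and belongs to $\mathcal C$. Finally, $\norm{\hat v}^2\le\norm{v^\star}^2+3\varepsilon\bar V\le V^\eta+3\varepsilon\bar V$.\hfill$\square$\smallskip

\textit{Proof of Theorem~\ref{th:segment}.}
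Let $V_0\coloneqq\bar V/\beta^2$. By \eqref{eq:beta}, the algorithm does not branch when it is run with the bound $V_0$. We enumerate the first inputs until the remaining cost falls below $V_0$.

The first step is a standard decay argument \cite{tuna}. Let $T(\tau)$ be the cost of a minimiser $v^\star$ from time $\tau$ onwards. For $\tau<N$, comparison with the zero input gives
\[T(\tau)\le\frac{\bar\mu|x^\star(\tau)|^2}{1-\rho^2}\le c^2\big(T(\tau)-T(\tau{+}1)\big).\]
Thus $T(\tau)\le\bar V\mathrm e^{-\tau/c^2}$. With $\tau_0\coloneqq\min\{N,\lceil2c^2\ln(2\beta)\rceil\}$, either $\tau_0=N$ or $T(\tau_0)\le V_0/4$.

Call $(x(0),u(0{:}\tau_0{-}1))$ a head. The admissible heads form a closed convex set of dimension $D\le1+m\tau_0$, and the head of $v^\star$ has norm at most $\sqrt{\bar V}$. Set $\varepsilon'=\varepsilon\sqrt{V_0}/(2c)$. In the affine hull of this set, take the points of norm at most $2\sqrt{\bar V}$ in an orthogonal grid of mesh $\varepsilon'/\sqrt D$, and project them onto the set. By a volume comparison, this gives $(O(c\beta/\varepsilon))^D$ admissible heads. One of them is within $\varepsilon'$ of the head of $v^\star$.

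Simulate each head up to time $\tau_0$. If $\tau_0<N$, complete it by running the algorithm on the remaining horizon, with fixed initial state, bound $V_0$ and accuracy $\varepsilon$. Each run uses at most $2+5\ln(c/\varepsilon)$ convex programs and returns a feasible trajectory, whether or not $V_0$ is a valid bound. Keep the cheapest result. The total number of programs is as stated.

To bound its cost, replace the head of $v^\star$ by the nearest enumerated head, apply $\pi$, and call the result $\tilde v$. Since $K=0$, the map $\pi$ leaves the inputs unchanged, so $\tilde v$ is feasible. By \eqref{eq:lip}, $\norm{\tilde v-v^\star}\le\varepsilon\sqrt{V_0}/2$, and hence $\norm{\tilde v}^2\le V^\star+3\varepsilon\bar V$. If $\tau_0=N$, the proof is complete. Otherwise, the cost of $\tilde v$ from $\tau_0$ onwards is at most $(\sqrt{V_0}/2+\varepsilon\sqrt{V_0}/2)^2\le V_0$. Theorem~\ref{th:main} then applies to this head, and the completed trajectory costs at most $\norm{\tilde v}^2+3\varepsilon V_0\le V^\star+6\varepsilon\bar V$.\hfill$\square$

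\subsection{Proof of the lower bounds}
\textit{Proof of Theorem~\ref{th:lower}.}
\emph{(i)} Take a graph as in Fact~\ref{fact:cut}, with edge set $E$. Let $h>0$ be a small rational constant such that $\kappa\coloneqq400h^2\le1/(2\Delta)$. The plant has the following neurons, whose pre-activations define $A$:
\begin{itemize}
\item for each vertex $j$, two identity neurons $t_j,w_j$ with zero rows in $A$;
\item for each vertex $j$, two neurons with activation $\sigma=\tanh$ and pre-activations $t_j/40\pm w_j/4$;
\item for each edge $\{j,k\}$, an identity neuron with pre-activation $h(w_j+w_k)$;
\item one isolated identity neuron.
\end{itemize}
Then $n=\Theta(q)$ and $\norm A_2^2\le1/8+2\Delta h^2\le1/4$.

The input matrix of the plant is $I_n$, each input is assigned to its own subsystem, and the setpoint is zero. The tube is a ball of radius $\varrho$, chosen below, and each input range has half-width at most $\varrho/(2\sqrt n)$. The coupling then has norm at most $\varrho/2$, so the ball is robustly invariant with $K=0$. Take $S=400I$, $\Lambda_u=1$ and $\Lambda_x=I$, except that $w_j$ has weight $1-\kappa\deg(j)$. With zero auxiliary gain and sufficiently large output and terminal sets, the design assumptions of \cite{source} hold.

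Consider the subsystem that drives the isolated neuron. Let the measured state have $t_j=160$ for all $j$ and all other entries zero. At the optimum, the input and the entries of $x(0)$ other than $t_j,w_j$ vanish. The problem is thus to minimise
\begin{equation}\label{eq:ising}
\sum_jG(t_j,w_j)+2\kappa\sum_{\{j,k\}\in E}w_jw_k
\end{equation}
subject to $\sum_j((t_j-160)^2+w_j^2)\le\varrho^2$, where
\begin{align*}
G(t,w)&\coloneqq t^2+w^2+400\,\Sigma(t,w),\\
\Sigma(t,w)&\coloneqq\sigma(\tfrac t{40}+\tfrac w4)^2+\sigma(\tfrac t{40}-\tfrac w4)^2.
\end{align*}
Define
\begin{align*}
\ell(t,w)&\coloneqq G(t,w)+(t-160)^2+w^2\\
&=12800+2(t-80)^2+2w^2+400\,\Sigma(t,w).
\end{align*}
This function is continuous, coercive and even in $w$. Since $\sigma(0)=0$ and $\sigma(4)^2\le1$, we have $\ell(80,8)\le12800+528$. On the other hand, $\ell(t,0)\ge12800+648$ for every $t$. For $t\le60$ this follows from the quadratic term, and for $t\ge60$ from $\sigma(t/40)\ge0.9$. Hence no minimiser of $\ell$ has $w=0$.

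Let $(t_*,\omega)$ be a minimiser with the largest second coordinate, so that $\omega>0$. Put $G_*=G(t_*,\omega)$, $d_*=(t_*-160)^2+\omega^2$ and $\ell_*=G_*+d_*$. Fix $\delta\in(0,1)$. By compactness and the quadratic growth of $\ell$, there is $b_\delta>0$ such that
\begin{equation}\label{eq:growth}
\ell(t,w)-\ell_*\ge b_\delta w^2\quad\text{whenever }|w|\ge\omega+\delta.
\end{equation}
Choose $h$ so small that also $2\kappa\Delta\le b_\delta$. Choose a rational constant $\tilde d\in[d_*,d_*+\kappa\delta]$, and set $\varrho^2=q\tilde d$. Let
\[Y\coloneqq\max_{s\in\{\pm1\}^q}\Big(-\sum_{\{j,k\}\in E}s_js_k\Big).\]
This is twice the maximum cut minus the number of edges, and $0\le Y\le\Delta q/2$. The points $(t_j,w_j)=(t_*,\omega s_j)$ are feasible, so
\begin{equation}\label{eq:up}
V^\star\le qG_*-2\kappa\omega^2Y.
\end{equation}

Conversely, at any feasible point, \eqref{eq:ising} is at least
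\[\sum_j\ell(t_j,w_j)-q\tilde d+2\kappa\sum_{\{j,k\}\in E}w_jw_k.\]
Call $j$ large if $|w_j|\ge\omega+\delta$. On an edge with a large endpoint, $w_jw_k\ge-\max\{w_j^2,w_k^2\}$, and the maximum is attained at a large endpoint. These edges contribute at least $-2\kappa\Delta\sum_{j\text{ large}}w_j^2$, which \eqref{eq:growth} compensates. The sum of $w_jw_k$ over the other edges is obtained by setting the large entries to zero. It is at least $-(\omega+\delta)^2Y$, because a multilinear function on a cube is minimised at a vertex. Therefore
\begin{equation}\label{eq:low}
V^\star\ge qG_*-q\kappa\delta-2\kappa(\omega+\delta)^2Y.
\end{equation}

By \eqref{eq:up} and \eqref{eq:low}, the number $(qG_*-V^\star)/(2\kappa\omega^2)$ differs from $Y$ by $O(\delta q)$, with a constant depending only on $\omega$ and $\Delta$. Set $\bar V=\lceil G_*\rceil q$. Choose first $\delta$, then $h$, and then $\varepsilon_0$ sufficiently small. An estimate of $V^\star$ within $\varepsilon_0\bar V$ then gives the maximum cut within $\varepsilon_1q$. The constants $G_*$ and $\omega$ do not depend on the graph, so fixed rational approximations suffice. Fact~\ref{fact:cut} yields \emph{(i)}.\smallskip

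\emph{(ii)} Let subsystem $j$ contain $t_j$, its two $\tanh$ neurons and the neurons of the edges $\{j,k\}$ with $k>j$. Now let $w_j\in[-20,20]$ be its input, with weight $2-\kappa\deg(j)$, and remove the other inputs. The plant is input-coupled, with at most $3+\Delta$ states per subsystem. With $t_j=80$ fixed, the centralised cost is, up to a known constant,
\[\sum_j\ell(80,w_j)+2\kappa\sum_{\{j,k\}\in E}w_jw_k.\]
The even function $\ell(80,\cdot)$ is not minimised at zero. The argument for \emph{(i)} applies, with $\omega$ its largest minimiser in $[-20,20]$ and without the tube terms.\smallskip

\emph{(iii)} In \emph{(i)}, replace each $\tanh$ neuron by a ReLU neuron, change the sign of its row of $A$, and set the equilibrium value of its input to $1$. Its deviation from equilibrium is $-\sigma(s)$, where $s$ is the former pre-activation and $\sigma(s)=\min\{s,1\}$. This $\sigma$ has all the properties used in \emph{(i)}. The plant is now positively homogeneous. Scaling the measured state, the equilibrium, the tube and the constraint sets by $1/\bar V$ therefore divides all costs by $\bar V^2$. The cost bound becomes $1/\bar V\le1$, and the relative accuracy is unchanged.\smallskip

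\emph{(iv)} We reduce from the NP-complete problem of deciding whether a graph with $q$ vertices has an independent set of size $\nu\le q$. Assume that $q$ is large and put $g=q^{-4}$. Take identity neurons $t,w_j$ with zero rows in $A$, together with
\[\psi^+=t/2,\qquad b_j^+=w_j/2,\qquad o_j^+=\tanh(w_j/2).\]
The input acts on an isolated neuron. Let $\Lambda_x=I$, $\Lambda_u=1$ and $S=400I$. The tube is a ball of radius $2gq$, and the measured state has $t=8q\nu g$ and all other entries zero. The tightened output constraints are
\begin{gather*}
-g^2\le b_j\le g,\qquad o_j-(1-g^2/3)b_j\le g^4,\\
b_j+b_k\le g\ \ (\{j,k\}\in E),\qquad \frac{\psi}{4q}-\sum_jb_j\le\frac g2.
\end{gather*}
The setpoint satisfies them strictly, so a terminal set exists. Under zero input $x(2)=0$, and the terminal constraint holds.

At $\tau=1$ we have $o_j=\tanh b_j$. Write $b_j=gs_j$, with $s_j\in[-g,1]$. Since $\tanh b=b-b^3/3+O(|b|^5)$, the second constraint reads $s_j(1-s_j^2)\le3g+O(g^2)$. It holds for $s_j\in\{0,1\}$, and it forces $s_j$ to lie within $O(g)$ of $\{0,1\}$. By the third constraint, the vertices with $s_j$ near $1$ form an independent set. The tube gives $\psi/(4q)\ge(\nu-1/4)g$, so the last constraint implies $\sum_js_j\ge\nu-3/4$. The independent set therefore has at least $\nu$ elements.

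Conversely, given an independent set of size $\nu$, take $w_j=2g$ on it and leave all other entries of $x(0)$ at their measured values. With zero input, this gives a feasible trajectory of cost $O(q^4g^2)\le1$.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{source} D.~Ravasio, M.~Farina, and A.~Ballarino, ``Decentralised model predictive control of recurrent neural network models,'' arXiv:2611.15629, 2026.
\bibitem{mayne} D.~Q. Mayne, M.~M. Seron, and S.~V. Rakovi\'c, ``Robust model predictive control of constrained linear systems with bounded disturbances,'' \emph{Automatica}, vol.~41, 2005.
\bibitem{ma} Y.-A. Ma, Y.~Chen, C.~Jin, N.~Flammarion, and M.~I. Jordan, ``Sampling can be faster than optimization,'' \emph{Proc. Natl. Acad. Sci.}, vol.~116, 2019.
\bibitem{doncevic} D.~T. Doncevic, A.~M. Schweidtmann, Y.~Vaupel, P.~Sch\"afer, A.~Caspari, and A.~Mitsos, ``Deterministic global nonlinear model predictive control with neural networks embedded,'' \emph{IFAC-PapersOnLine}, vol.~53, 2020.
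\bibitem{lan} J.~Lan, ``Efficient model predictive control for nonlinear systems modelled by deep neural networks,'' arXiv:2405.10372, 2024.
\bibitem{busoniu} L.~Bu\c{s}oniu, E.~P\'all, and R.~Munos, ``Continuous-action planning for discounted infinite-horizon nonlinear optimal control with Lipschitz values,'' \emph{Automatica}, vol.~92, 2018.
\bibitem{vavasis} S.~A. Vavasis, ``Approximation algorithms for indefinite quadratic programming,'' \emph{Math. Program.}, vol.~57, 1992.
\bibitem{polyak} B.~T. Polyak, ``Convexity of nonlinear image of a small ball with applications to optimization,'' \emph{Set-Valued Anal.}, vol.~9, 2001.
\bibitem{dinur} I.~Dinur, ``Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover,'' ECCC TR16-128, 2016.
\bibitem{mr} P.~Manurangsi and P.~Raghavendra, ``A birthday repetition theorem and complexity of approximating dense CSPs,'' in \emph{Proc. ICALP}, 2017.
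\bibitem{py} C.~H. Papadimitriou and M.~Yannakakis, ``Optimization, approximation, and complexity classes,'' \emph{J. Comput. Syst. Sci.}, vol.~43, 1991.
\bibitem{almss} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy, ``Proof verification and the hardness of approximation problems,'' \emph{J. ACM}, vol.~45, 1998.
\bibitem{damico} W.~D'Amico, A.~La~Bella, and M.~Farina, ``An incremental input-to-state stability condition for a class of recurrent neural networks,'' \emph{IEEE Trans. Autom. Control}, vol.~69, 2024.
\bibitem{dp} D.~Drusvyatskiy and C.~Paquette, ``Efficiency of minimizing compositions of convex functions and smooth maps,'' \emph{Math. Program.}, vol.~178, 2019.
\bibitem{scvx} Y.~Mao, M.~Szmuk, and B.~A\c{c}{\i}kme\c{s}e, ``Successive convexification of non-convex optimal control problems and its convergence properties,'' in \emph{Proc. IEEE CDC}, 2016.
\bibitem{bc} M.~B\u{a}doiu and K.~L. Clarkson, ``Smaller core-sets for balls,'' in \emph{Proc. SODA}, 2003.
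\bibitem{scokaert} P.~O.~M. Scokaert, D.~Q. Mayne, and J.~B. Rawlings, ``Suboptimal model predictive control (feasibility implies stability),'' \emph{IEEE Trans. Autom. Control}, vol.~44, 1999.
\bibitem{tuna} S.~E. Tuna, M.~J. Messina, and A.~R. Teel, ``Shorter horizons for model predictive control,'' in \emph{Proc. American Control Conference}, 2006.
\end{thebibliography}
\end{document}
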